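# Generic Finite Termination and a Smoothed Polynomial Step Bound for the Chemical and Phase Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GILO algorithm of McKinnon and Mongeau minimizes the Gibbs free energy by alternating local optimization with a global tangent-plane test. Their convergence theorem assumes that the problem has finitely many Kuhn-Tucker values, and it bounds the number of steps only by the number of these values. We consider twice continuously differentiable models that are steep at the boundary of the composition simplex, with exact local and global steps. For every fixed feed, a line-search form of GILO terminates at the global minimum for almost every choice of standard chemical potentials and quadratic binary interaction parameters. No finiteness or non-degeneracy hypothesis is needed. Suppose also that the Hessians are locally Lipschitz and that these parameters receive a uniform random perturbation of size $\sigma$. With one cutting-plane test added per iteration, the algorithm then reaches and certifies the *exact* minimum of the perturbed problem in an expected $O(m^2\log\Gamma)$ iterations. Here $m$ is the number of conserved quantities, and $\Gamma$ is an explicit size and smoothness parameter that includes a factor $1/\sigma$. The proof bounds from below the gap between the global minimum and every other Kuhn-Tucker value. An example shows that termination can fail if only the feed and the linear terms are perturbed.

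**Keywords:** Global optimization, Gibbs free energy, chemical and phase equilibrium, tangent-plane criterion, finite termination, smoothed analysis.

## 1. Introduction

At fixed temperature and pressure, a mixture settles into the collection of phases with least Gibbs free energy (GFE). Finding this collection is the phase equilibrium problem (PEP) when the substances do not react, and the chemical equilibrium problem (CEP) when they do. The number of phases is one of the unknowns, and the free energy of a phase need not be convex.

A Kuhn-Tucker (KT) point is globally optimal exactly when its tangent plane lies below the free energy of every possible phase. See Baker et al. [1] for the PEP and Jiang et al. [14] for the CEP. Michelsen [19] alternated a stability test based on this criterion with a local calculation. McKinnon and Mongeau [18] made the test global and allowed reactions and several classes of phase. They proved that the resulting GILO algorithm terminates *if there are only finitely many KT values* [18, Theorem 4]. Their argument is that no such value is visited twice.

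Later methods include the dual approach of Mitsos and Barton [20], the HELD algorithm of Pereira et al. [23], and the finite approximation of dual potentials by Liu et al. [17]. These work to a tolerance. The closest exact result that we know concerns sparse deconvolution: Denoyelle et al. [7] prove that the sliding Frank-Wolfe method, which also alternates local and global steps, terminates when the solution is unique and non-degenerate. Flinth et al. [11] obtain linear rates for related exchange methods under similar hypotheses.

Non-degeneracy is known to be generic under linear perturbations in several finite-dimensional settings [4, 8, 9], and Khanin and Zhang [15] give a quantitative statement of this kind. Linear perturbations do not suffice here, because in a one-class PEP they leave all KT points unchanged. We therefore add a quadratic polynomial to each phase model. This amounts to varying the standard chemical potentials and one Margules interaction parameter for each pair of substances.

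Our main result, Theorem 2, has two new conclusions.

* For $C^2$ models that are steep at the boundary, the finiteness hypothesis of [18] can be dropped for almost every such perturbation. The feed is fixed and need not be generic.
* If the Hessians are locally Lipschitz and the perturbation is uniformly random, the number of steps to exact termination has an explicit bound. For a version with a cutting-plane step, its expectation is $O(m^2\log\Gamma)$, with $\Gamma$ defined in (3). For the basic version, the bound is $(\Gamma/\zeta)^{O(K^+)}$ with probability at least $1-\zeta$, where $K^+$ is the number of phases at equilibrium.

Both versions use a line search when splitting phases, and both require the global step to return a true minimizer. Both also terminate whenever the hypothesis of [18] holds. As in [18], the local and global procedures are taken to be exact, and we count calls to them. We know of no earlier polynomial bound for exact termination on this class of problems.

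The second conclusion is a smoothed analysis in the sense of Spielman and Teng [25]; see [5] for recent work in continuous optimization. The plan of turning an approximate method into an exact one through a random gap is that of Beier and Vöcking [3] for discrete problems. The new difficulty is geometric. Phases can nearly vanish, nearly coincide, or be nearly dependent, and all of these events must be controlled using quadratic perturbations alone.

The paper has six sections. Section 2 states the problem. Section 3 proves a quantitative tangent-plane criterion and the gap theorem. Section 4 presents the algorithm and its convergence theorem. Section 5 evaluates the bounds for activity-coefficient models and gives the example of non-termination. Section 6 concludes. As in [18], a superscript "+" marks global minima and "*" marks KT points. All constants hidden by $O(\cdot)$ are absolute.

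## 2. The Perturbed Gibbs Free Energy Minimization Problem

There are $n$ substances and a finite set $\tau$ of phase classes. Compositions belong to the simplex
$$\bar X=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1^Tx=1\}.$$
Let $X$ be its relative interior, and put $X_\theta=\{x\in\bar X:\min_i x_i\ge\theta\}$. Gradients and Hessians are taken along $T=\{v:\mathbf 1^Tv=0\}$. The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th unit vector.

The rows of the balance equations span a subspace $W\subseteq\mathbb R^n$ of dimension $m$, where $2\le m\le n$. Thus $n$ and $m$ are the $n_s$ and $m_b$ of [18]. We use the normalizations made there: $\mathbf 1\in W$, and some feasible overall composition $z$, the *feed*, lies in $X$. Let $\Pi$ be the orthogonal projector onto $W$. In the PEP, $W=\mathbb R^n$.

The GFE of a unit amount of class $\eta$ is $f^0_\eta$. Throughout we assume, for each $\eta\in\tau$:

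**(A1)** $f^0_\eta$ is continuous on $\bar X$ and twice continuously differentiable on $X$.

**(A2)** $f^0_\eta(x)+\nabla f^0_\eta(x)^T(z-x)\to-\infty$ as $x$ approaches the boundary of $X$.

Condition (A2) is the form in which we use the usual singularity of the chemical potentials. For the quantitative results we also assume:

**(A3)** $\nabla^2f^0_\eta$ is locally Lipschitz on $X$.

Let $E$ be the space of block-diagonal matrices $Q=(Q_\eta)_{\eta\in\tau}$ with symmetric $n\times n$ blocks. It carries the trace inner product and the Frobenius norm $\|\cdot\|$, and it has dimension $d=|\tau|n(n+1)/2$. The perturbed model is
$$f_\eta(x)=f^0_\eta(x)+x^TQ_\eta x .$$
It inherits each of (A1)–(A3). On $\bar X$, a symmetric matrix $A$ satisfies
$$x^TAx=\sum_iA_{ii}x_i+\sum_{i<l}(2A_{il}-A_{ii}-A_{ll})x_ix_l,$$
which gives the physical interpretation in Section 1. For $0<\sigma\le1$, let $\mathcal Q_\sigma$ be the cube of all $Q\in E$ with entries in $[-\sigma,\sigma]$. Probabilities refer to the uniform distribution on this cube.

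A *phase* is a pair $\xi=(\eta,x)\in\tau\times\bar X$, and we write $f(\xi)=f_\eta(x)$. A *state* is a probability measure $Y$ on phases with $\Pi\int x\,dY=\Pi z$. The problem is

$P$:
$$F^+=\min\Big\{F(Y)\equiv\int f\,dY:\ Y\text{ is a state}\Big\}.$$

Consider a finite state $Y=\sum_ky_k\delta_{\xi_k}$, with $y_k>0$ and $\xi_k=(\eta_k,x_k)\in\tau\times X$. It is a *KT point with plane* $p\in W$ if $f(\xi)-p^Tx$ and its gradient vanish at every $\xi_k$. This is the condition of [18, Lemma 1] after empty phases are discarded. The plane is determined by any one of the phases, and $F(Y)=p^Tz$. Define the *KT gap*
$$\gamma=\inf\{F(Y)-F^+:\ Y\text{ is a KT point and }F(Y)>F^+\},$$
with $\inf\emptyset=\infty$. By Carathéodory's theorem, every KT value is attained with at most $m$ phases. The hypothesis of [18] therefore implies $\gamma>0$.

The following lemma is the classical tangent-plane criterion.

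**Lemma 1** *For each $p\in W$, every minimizer of $f(\xi)-p^Tx$ lies in $\tau\times X$. There is a $p^+\in W$ such that*
$$D(\xi)\equiv f(\xi)-(p^+)^Tx\ge0,\qquad F(Y)-F^+=\int D\,dY\quad\text{for every state }Y. \tag{1}$$
*Every finite global minimum is a KT point with plane $p^+$. There is a global minimum*
$$Y^+=\sum_{k=1}^{K^+}y_k\delta_{\xi_k},\qquad y_k>0,\qquad \Pi x_1,\dots,\Pi x_{K^+}\text{ linearly independent}. \tag{2}$$
*In particular, $K^+\le m$.*

**Proof:** By (A2), the derivative of $f_\eta(x)-p^Tx$ along the segment from a boundary point to $z$ tends to $-\infty$ at the boundary end. This proves the first assertion.

States form a weakly compact set, so $P$ has a solution. Its optimal value is a finite convex function of the right-hand side on $\Pi\bar X$, and $\Pi z$ is a relative interior point of this set. Since $\mathbf 1\in W$, a supporting affine function at $\Pi z$ can be written as $(p^+)^Tx$ with $p^+\in W$. Comparison with single phases gives $D\ge0$, and integration gives (1).

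Thus the global minima are the states supported on the zeros of $D$. These zeros are interior minimizers of $D$, which gives the KT property. Carathéodory's theorem gives (2). □

We next fix the constants in our bounds. Every phase of a KT point satisfies
$$f_\eta(x)+\nabla f_\eta(x)^T(z-x)=p^Tz\ge\min f .$$
By (A2), there is therefore a $\theta\in(0,1/2]$ such that all phases of all KT points, for all $Q\in\mathcal Q_\sigma$, have compositions in $X_\theta$. Choose $L\ge1$ to bound, for all these $Q$, both $\max f-\min f$ and the operator norms of the Hessians on $X_{\theta/2}$. Under (A3), choose $L$ to be also a Lipschitz constant for the Hessians on $X_{\theta/2}$. Put
$$\Gamma=\frac{n|\tau|L}{\theta\sigma}\ \ge\ 4. \tag{3}$$

Finally, let $\phi(\eta,x)\in\mathbb R^{n|\tau|}$ have $x$ in block $\eta$ and zeros elsewhere. Then $|\phi|\le1$, and the images of phases of different classes are at least $\sqrt{2/n}$ apart. The *moment matrix*
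$$M(Y)=\int\phi\phi^T\,dY\in E$$
has eigenvalues in $[0,1]$. With $F^0(Y)=\int f^0\,dY$, we have
$$F(Y)=F^0(Y)+\langle Q,M(Y)\rangle .$$

## 3. A Quantitative Tangent-Plane Criterion

We first show that, for most $Q$, changing the optimal moment matrix has a definite cost. We then deduce that $D$ grows quadratically away from the equilibrium phases, and that this separates $F^+$ from the other KT values. Last, we bound the constants involved.

### 3.1. Isolation of the moment matrix

Let $\psi$ be real analytic near $[0,1]$, with $\psi''>0$. The function $\Psi(M)=\operatorname{tr}\psi(M)$ is smooth, and its gradient is $\psi'(M)$. Let $(\lambda_i,u_i)$ and $(\lambda'_l,u'_l)$ be orthonormal eigensystems of $M$ and $M'$. Expanding the traces, as in the usual proof of Klein's inequality, gives
$$
\begin{aligned}
\mathcal B(M',M)&\equiv\Psi(M')-\Psi(M)-\langle\psi'(M),M'-M\rangle\\
&=\sum_{l,i}(u_l'^Tu_i)^2\big[\psi(\lambda'_l)-\psi(\lambda_i)-\psi'(\lambda_i)(\lambda'_l-\lambda_i)\big].
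\end{aligned}\tag{4}
$$
In particular $\mathcal B(M',M)\ge\frac12(\min\psi'')\|M'-M\|^2$, so $\Psi$ is strongly convex.

The next lemma adapts the contact-set proof of the Alexandrov-Bakelman-Pucci estimate, in the sliding form used by Savin [24]. The function $\Psi$ takes the place of a paraboloid.

**Lemma 2** *Suppose that $|\psi'|\le\kappa<\sigma$ on $[0,1]$. With probability at least $1-d\kappa/\sigma$, all global minima have the same moment matrix $M_Q$, and*
$$F(Y)-F^+\ge\mathcal B(M(Y),M_Q)\quad\text{for every state }Y. \tag{5}$$

**Proof:** Let $\mathcal G\subseteq\mathcal Q_\sigma$ be the set of $Q$ for which (5) holds with $M_Q$ the moment matrix of some global minimum. This set is closed, by compactness of the set of states. On $\mathcal G$, inequality (5) forces all global minima to share that matrix. Define $\Phi(Q)=Q+\psi'(M_Q)$ on $\mathcal G$.

We claim that $\Phi(\mathcal G)\supseteq\mathcal Q_{\sigma-\kappa}$. Given $Q_0\in\mathcal Q_{\sigma-\kappa}$, choose a state $Y_0$ minimizing
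$$F^0(Y)+\langle Q_0,M(Y)\rangle-\Psi(M(Y)).$$
Put $Q=Q_0-\psi'(M(Y_0))$. The entries of $\psi'(M(Y_0))$ have modulus at most $\kappa$, so $Q\in\mathcal Q_\sigma$. For this $Q$, the minimality of $Y_0$ reads $F(Y)-F(Y_0)\ge\mathcal B(M(Y),M(Y_0))$. Hence $Q\in\mathcal G$ and $\Phi(Q)=Q_0$.

Now take $Q,Q'\in\mathcal G$, and write $M=M_Q$ and $M'=M_{Q'}$. Apply (5) for each parameter at a minimum for the other, and add:
$$\langle Q-Q',M'-M\rangle\ge\langle\psi'(M')-\psi'(M),M'-M\rangle. \tag{6}$$
By strong convexity, $Q\mapsto M_Q$ is Lipschitz on $\mathcal G$, and so is $\Phi$. Extend both to Lipschitz maps on $E$. Almost every point of $\mathcal G$ is a density point at which both extensions are differentiable [10].

At such a point, let $-S$ be the derivative of $M_Q$, and let $\mathcal H\succ0$ be the Hessian of $\Psi$ at $M_Q$. Every direction is a limit of secant directions in $\mathcal G$. Thus the derivative of $\Phi$ is $I-\mathcal HS$, and (6) gives
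$$\langle U,SU\rangle\ge\langle SU,\mathcal HSU\rangle\quad\text{for all }U\in E.$$
The operator $\tilde S=\mathcal H^{1/2}S\mathcal H^{1/2}$ therefore satisfies $\langle U,\tilde SU\rangle\ge\|\tilde SU\|^2$. It follows that $\|(I-\tilde S)U\|\le\|U\|$. Since $I-\mathcal HS$ is similar to $I-\tilde S$, its determinant has modulus at most one.

The area formula [10] now gives
$$\operatorname{vol}\mathcal G\ge\operatorname{vol}\Phi(\mathcal G)\ge(1-\kappa/\sigma)^d\operatorname{vol}\mathcal Q_\sigma .$$
Bernoulli's inequality completes the proof. □

Put $\epsilon_j=2^{1-j}$ for integers $j\ge1$, and let $0<\kappa\le1$. We call $Q$ *$\kappa$-regular* if the following two inequalities hold for every global minimum $Y^+$, every state $Y$, every $R\in E$ and every $j\ge1$:
$$F(Y)-F^+\ge\kappa\int|\Pi_0\phi|^2\,dY, \tag{7}$$
$$\langle R,M(Y)-M(Y^+)\rangle^2\le\frac{2j^3}{\kappa}\big(F(Y)-F^+\big)\Big(\int|R\phi|^2\,d(Y+Y^+)+\epsilon_j\|R\|^2\Big). \tag{8}$$
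Here $\Pi_0$ is the orthogonal projector onto the kernel of $M(Y^+)$.

**Lemma 3** *If $0<\kappa\le\sigma/(3d)$, then $Q$ is $\kappa$-regular on an event of probability at least $1-3d\kappa/\sigma$.*

**Proof:** First apply Lemma 2 to
$$\psi(\lambda)=\kappa\big(\lambda-\epsilon_j\ln(1+\lambda/\epsilon_j)\big).$$
For each $j$, its conclusion has probability at least $1-d\kappa/\sigma$. With at least the same probability, the conclusion holds for infinitely many $j$. In (4), keep only the terms with $\lambda_i=0$, and let $j\to\infty$ along this subsequence. Since $\psi(0)=\psi'(0)=0$ and $\psi(\lambda)\to\kappa\lambda$, the retained sum tends to $\kappa\operatorname{tr}(\Pi_0M(Y))$. This is (7).

Next, for each $j$, apply Lemma 2 with
$$\psi'(\lambda)=\kappa j^{-3}\ln(1+\lambda/\epsilon_j).$$
This derivative lies between $0$ and $\kappa/j^2$ on $[0,1]$. The failure probabilities therefore sum to less than $2d\kappa/\sigma$. Write $M'=M(Y)$, $M=M(Y^+)$ and $\omega_{li}=\lambda'_l+\lambda_i+\epsilon_j$. Since $\psi''(\lambda)=\kappa j^{-3}/(\lambda+\epsilon_j)$, equation (4) gives
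$$\mathcal B(M',M)\ge\frac{\kappa}{2j^3}\sum_{l,i}\frac{(\lambda'_l-\lambda_i)^2(u_l'^Tu_i)^2}{\omega_{li}}.$$
We also have
$$\langle R,M'-M\rangle=\sum_{l,i}(u_l'^TRu_i)(\lambda'_l-\lambda_i)(u_l'^Tu_i),$$
$$\sum_{l,i}\omega_{li}(u_l'^TRu_i)^2=\operatorname{tr}\big(R(M'+M)R\big)+\epsilon_j\|R\|^2 .$$
The Cauchy-Schwarz inequality and (5) give (8). □

### 3.2. Growth of the tangent-plane distance

In Lemmas 4–6, $Q\in\mathcal Q_\sigma$ is $\kappa$-regular, $Y^+$ is as in (2), $K=K^+$, and $\phi_k=\phi(\xi_k)$.

We shall twice use the following test function. For $w\in\mathbb R^n$ and $U\in\mathbb R^{n|\tau|}$, there is an $R\in E$ such that, for all phases $\xi=(\eta,x)$,
$$\phi(\xi)^TR\phi(\xi)=(w^Tx)\,U^T(\phi(\xi)-\phi_k),\qquad\|R\|\le2\sqrt{n|\tau|}\,|w||U|. \tag{9}$$
Indeed, take $R_\eta$ to be the symmetric part of $w\big(U_\eta-(U^T\phi_k)\mathbf 1\big)^T$.

By the independence in (2), we can choose $w_1,\dots,w_K\in W$ with
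$$w_k^Tx_k=1,\qquad w_k^Tx_l=0\quad(l\ne k),\qquad\sum_kw_k=\mathbf 1. \tag{10}$$
To meet the last condition, choose the first $K-1$ vectors and use it to define $w_K$. Let $\Lambda\ge2$ be any upper bound for all the numbers
$$|w_k|,\quad 1/y_k,\quad n|\tau|,\quad L,\quad 1/\kappa,\quad 1/\theta, \tag{11}$$
and put $a=\Lambda^{-26}$.

**Lemma 4** *Every phase $\xi$ satisfies $D(\xi)\ge a\min_k|\phi(\xi)-\phi_k|^2$. In particular, $Y^+$ is the only global minimum.*

**Proof:** For $\xi=(\eta,x)$, put
$$c_k=w_k^Tx,\qquad v=\Pi\Big(x-\sum_kc_kx_k\Big),\qquad r=|\Pi_0\phi(\xi)|\le1 .$$
Then $\sum c_k=1$ and $v\in W\cap T$. The linear map $x\mapsto v$ has norm at most $1+K\Lambda\le2\Lambda^2$, and it annihilates every $x_k$. Since $r$ is the distance from $x$ to the span of those $x_k$ that have class $\eta$, we obtain $|v|\le2\Lambda^2r$.

For $0<t\le t_0=1/(8\Lambda^3)$, define $Y_t$ as follows. It contains $\xi$ in amount $t$, and it replaces phase $k$ by a phase of the same class with
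$$y'_k=y_k-tc_k,\qquad x'_k=x_k-t(y_k/y'_k)v .$$
We have $y'_k\ge y_k/2$ and $|x'_k-x_k|\le2t|v|\le\theta/2$. The balance equations hold by the definition of $v$, so $Y_t$ is a state. Since $D$ and its gradient vanish at each $\xi_k$,
$$F(Y_t)-F^+\le tD(\xi)+2Lt^2|v|^2. \tag{12}$$
By (7), the left side is at least $\kappa tr^2$. Dividing by $t$ and letting $t\to0$ gives $\kappa r^2\le D(\xi)$. Hence $|v|^2\le4\Lambda^5D(\xi)$, and (12) gives
$$F(Y_{t_0})-F^+\le D(\xi).$$

Choose $k$ with $c_k\ge1/K$. In (9), take $w=w_k$ and a unit vector $U$ along $\phi(\xi)-\phi_k$. Then $\|R\|\le2\Lambda^2$. The test function vanishes at every $\xi_l$, so its modulus at each moved phase is at most $4t_0|v|\|R\|$. Therefore
$$\langle R,M(Y_{t_0})-M(Y^+)\rangle\ge t_0\big(|\phi(\xi)-\phi_k|/K-4|v|\|R\|\big).$$
By (8) with $j=1$, the left side is at most $\|R\|\sqrt{6\Lambda D(\xi)}$. Consequently
$$|\phi(\xi)-\phi_k|\le2\Lambda^3\big(8\Lambda^{5/2}+20\Lambda^{7/2}\big)\sqrt{D(\xi)}\le\Lambda^{13}\sqrt{D(\xi)} .$$
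Finally, every global minimum is supported on the $\xi_k$, and their amounts are fixed by the balance equations. □

**Lemma 5** *Let $0<r\le a$ be such that, for every $\eta$, the Hessians of $f_\eta$ at any two points of $X_\theta$ within distance $r$ differ by at most $2a$ in operator norm. Then*
$$\gamma\ge\frac{a^3r^4}{9L^2}.$$

**Proof:** Let $Y$ be a KT point with plane $p$, and suppose that $g=F(Y)-F^+\le a^3r^4/(9L^2)$. We show that $g=0$. Put $\ell=p-p^+$, and let $\ell_T$ be its projection onto $T$. Then $g=\ell^Tz$, and every phase $\xi=(\eta,x)$ of $Y$ satisfies
$$D(\xi)=\ell^Tx,\qquad\nabla D(\xi)=\ell_T .$$
We measure distances between phases through $\phi$. Phases within distance $r$ have the same class.

By (1), some phase of $Y$ has $D\le g$. By Lemma 4 it is within $\sqrt{g/a}\le r$ of some $\xi_k$, where $\nabla D=0$. Thus $|\ell_T|\le L\sqrt{g/a}\le ar^2/3$. At *every* phase of $Y$ we now have
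$$D(\xi)=g+\ell_T^T(x-z)\le ar^2/9+\sqrt2\,ar^2/3\le ar^2 .$$
So every phase of $Y$ is within $r$ of an equilibrium phase.

Conversely, each $\xi_k$ is within $r$ of a phase of $Y$. Otherwise (10) would give $|w_k^Tx|\le\Lambda r<y_k$ on the support of $Y$. This contradicts $\int w_k^Tx\,dY=w_k^Tz=y_k$.

Fix $k$, and take a phase $\xi=(\eta_k,x)$ of $Y$ within $r$ of $\xi_k$. Lemma 4 gives $\nabla^2D(\xi_k)\succeq2aI$, so $D$ is convex on the segment from $x$ to $x_k$. Hence
$$0=D(\xi_k)\ge D(\xi)+\ell^T(x_k-x)=\ell^Tx_k .$$
It follows that $g=\sum_ky_k\ell^Tx_k\le0$. □

### 3.3. Amounts and separation of the equilibrium phases

It remains to bound $\Lambda$. We shall show that, on the equilibrium phases, the square of a linear function agrees with another linear function of controlled slope. The qualitative use of such closure under multiplication is familiar from flat moment matrices [6]. Here we need an estimate that holds at every scale, which is why (8) was proved for all $j$.

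**Lemma 6** *Assume (A3), and put $C_0=12\sqrt{n|\tau|L/\kappa}$. The vectors in (10) can be chosen so that $\Lambda=C_0^{220K}/\theta$ bounds all the numbers in (11).*

**Proof:** For $u\in\mathbb R^K$, define the norms
$$N(u)=\min\{|w|:w\in W,\ w^Tx_k=u_k\text{ for all }k\},\qquad|u|_y^2=\sum_ky_ku_k^2 .$$
We have $|u|_y\le|u|_\infty\le N(u)$. Let $\epsilon\in(0,1]$ be the minimum of $|u|_y^2/N(u)^2$ over $u\ne0$. Let $j\ge1$ be the least integer with $\epsilon_j\le\epsilon$, and set
$$C=C_0j^{3/2},\qquad[R]^2=\sum_ky_k|R\phi_k|^2+\epsilon_j\|R\|^2 .$$
Note that $K\le n\le C_0^2/144$. Write $\chi_k$ for the $k$th unit vector of $\mathbb R^K$, and put $H_k=\nabla^2f_{\eta_k}(x_k)$. We first obtain bounds in terms of $C$, and we bound $j$ at the end.

*(a) Small changes of the equilibrium.* Suppose that $c_k\in\mathbb R$ and $v_k\in T$ satisfy $\Pi\sum_k(c_kx_k+y_kv_k)=0$. For small $t$, the amounts $y_k+tc_k$ and compositions $x_k+ty_kv_k/(y_k+tc_k)$ form a state. By (1), its value is
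$$F^++\tfrac12t^2\sum_ky_kv_k^TH_kv_k+o(t^2).$$
Apply (8), divide by $t^2$, and let $t\to0$. With $q_k=\phi_k^TR\phi_k$, this gives
$$\Big(\sum_k\big(c_kq_k+2y_kv_k^TR_{\eta_k}x_k\big)\Big)^2\le\frac{2j^3}{\kappa}\,[R]^2\sum_ky_kv_k^TH_kv_k. \tag{13}$$

*(b) Squares of linear functions.* By duality,
$$N(q)=\max\Big\{c^Tq:\ \Big|\Pi\sum_kc_kx_k\Big|\le1\Big\}.$$
For an admissible $c$, put $s=\sum c_k$, so that $|s|\le\sqrt n$. Let $c'=c-sy$ and $v=-\Pi\sum c'_kx_k$. Then $v\in W\cap T$ and $|v|\le2\sqrt n$. Applying (13) to $c'$, with every $v_k=v$, gives
$$|c'^Tq|\le|v|\big(\sqrt{2j^3L/\kappa}+2\big)[R].$$
Also $|y^Tq|\le[R]$. Hence
$$N(q)\le8\sqrt{nj^3L/\kappa}\,[R]\le\frac{C}{\sqrt{2|\tau|}}\,[R]. \tag{14}$$

Given $u$, let $w$ attain $N(u)$, and let every block of $R$ be $ww^T$. Then $q=u^2$, the square being taken entrywise. By the choice of $j$,
$$[R]^2=N(u)^2|u|_y^2+\epsilon_j|\tau|N(u)^4\le2|\tau|N(u)^2|u|_y^2. \tag{15}$$
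Together with (14), this yields
$$N(u^2)\le C\,N(u)\,|u|_y. \tag{16}$$
Taking $u=\chi_k$, for which $u^2=u$, gives
$$y_k\ge C^{-2}. \tag{17}$$

*(c) Isolating one phase.* Suppose that $K\ge2$, and let $\rho=\min_{k\ne l}|\phi_k-\phi_l|\le\sqrt2$. We claim that, for every $k$,
$$N(\chi_k)\le C^{2K+4}/\rho. \tag{18}$$

We start with Bang's choice of signs [2]. Let $b_l$ be the unit vector along $\phi_l-\phi_k$, for $l\ne k$. Choose signs so that $U=\sum_{l\ne k}\pm b_l$ has maximal length. Reversing one sign cannot increase that length, so $|U^Tb_l|\ge1$ for each $l\ne k$. Also $|U|\le K$.

Put $u_l=U^T(\phi_l-\phi_k)$. Then $u_k=0$, and $|u_l|\ge\rho$ for $l\ne k$. Using (9) with $w=\mathbf 1$, inequality (14), and $[R]\le\sqrt2\|R\|$, we obtain
$$N(u)\le2nKC\le C^5 .$$

We now make the non-zero entries of $u$ equal by repeating the following operation. Change the sign of $u$, if necessary, so that $s=|u|_\infty$ is one of its entries.

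* If $u$ has a positive entry smaller than $s$, let $s'$ be the largest such entry, and replace $u$ by $u-u^2/(s+s')$. The values $s$ and $s'$ both become $ss'/(s+s')\ge s'/2$. Every other entry is multiplied by a factor of at least $1/2$. Thus signs are preserved, and the number of distinct non-zero values falls.
* Otherwise, if $u$ has a negative entry, replace $u$ by $u-2u^2/s$. All non-zero entries become negative. No modulus decreases, and the number of distinct values does not increase.

The first case occurs at most $K-2$ times and the second at most once. By (16), each operation multiplies $N(u)$ by at most $1+2C\le3C$. Each leaves the least non-zero modulus at least half as large as before.

At the end, $u$ is a multiple of $\mathbf 1-\chi_k$, with a coefficient of modulus at least $2^{-(K-1)}\rho$. Since $N(\mathbf 1)\le\sqrt n$,
$$N(\chi_k)\le\sqrt n+(6C)^{K-1}C^5/\rho .$$
This implies (18).

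*(d) Separation.* Still assuming $K\ge2$, let the pair $k,l$ attain $\rho$. If their classes differ, then $\rho\ge\sqrt{2/n}\ge1/C$.

Otherwise put $h=x_l-x_k$. Both $\xi_k$ and $\xi_l$ are zeros of $D$, and $\nabla D(\xi_k)=0$. Taylor's theorem and (A3) therefore give $h^TH_kh\le L\rho^3/3$. Apply (13) with $c_k=1$, $c_l=-1$, $v_k=h/y_k$, and all other changes zero. Use the matrix $R$ of (15) for $u=\chi_k$. The sum on the left of (13) is $1-2=-1$. By (15) and (18),
$$1\le\frac{2j^3}{\kappa}\cdot2|\tau|N(\chi_k)^2y_k\cdot\frac{L\rho^3}{3y_k}\le C^2\rho^3N(\chi_k)^2\le C^{4K+10}\rho .$$
In both cases $\rho\ge C^{-4K-10}$. Thus (18) gives
$$N(\chi_k)\le C^{6K+14}\quad\text{for every }k. \tag{19}$$
This also holds for $K=1$, when $N(\chi_1)\le\sqrt n$.

*(e) Bounding $j$.* By (17) and (19),
$$N(u)\le KC^{6K+14}|u|_\infty\le C^{6K+17}|u|_y .$$
Hence $\epsilon\ge C^{-12K-34}$. Using the minimality of $j$ and $\log_2j\le2\sqrt j$, we find
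$$j\le2+\log_2(1/\epsilon)\le48K\log_2C\le48K(C_0+3\sqrt j)\le60KC_0\sqrt j .$$
So $\sqrt j\le C_0^3$ and $C\le C_0^{10}$.

For $k<K$, let $w_k$ attain $N(\chi_k)$, and define $w_K$ by (10). By (19), all these vectors have length at most $C^{22K}\le C_0^{220K}$. The remaining bounds in (11) follow from (17) and the definition of $C_0$. □

**Theorem 1 (Kuhn-Tucker Gap)** *Fix a model and a feed satisfying (A1) and (A2).*

*(i) For Lebesgue-almost every $Q\in E$, problem $P$ has a unique global minimum and $\gamma>0$.*

*(ii) Suppose that (A3) also holds, and let $Q$ be uniform on $\mathcal Q_\sigma$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, the global minimum is unique and*
$$\gamma\ge(\zeta/\Gamma)^{cK^+}.$$
*Here $K^+\le m$ is its number of phases and $c$ is an absolute constant.*

**Proof:** By Lemma 3, almost every $Q\in\mathcal Q_\sigma$ is $\kappa$-regular for some $\kappa>0$. For such a $Q$, some finite $\Lambda$ bounds (11), and Lemma 4 gives uniqueness. The Hessians are uniformly continuous on $X_\theta$, so Lemma 5 applies for some $r>0$. The same argument applies to any translate of the cube, by absorbing its centre into $f^0$. Countably many translates cover $E$, which proves (i).

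For (ii), take $\kappa=\zeta\sigma/(3d)$ in Lemma 3, and take $\Lambda$ from Lemma 6. Lemma 5 applies with $r=a/L$ and gives
$$\gamma\ge a^7/(9L^6)\ge\Lambda^{-192}.$$
Since $C_0\le(\Gamma/\zeta)^4$ and $1/\theta\le\Gamma$, the bound follows. □

Theorem 1 does not refer to an algorithm. It shows that, for almost every $Q$, any sequence of KT values tending to $F^+$ is eventually equal to $F^+$. This applies in particular to any such sequence produced by the unmodified GILO algorithm.

## 4. Algorithm

We now arrange that the KT values do tend to $F^+$, at a known rate. Two procedures are assumed.

* Given a finite state $Y$ with compositions in $X$, the local procedure $\mathrm{LO}(Y)$ returns a KT point with no more phases and no larger value. It need not return a local minimum.
* Given $p\in W$, the global procedure $\mathrm{GI}(p)$ returns a minimizer of $f(\xi)-p^Tx$ over $\tau\times X$. Such a minimizer exists by Lemma 1.

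The first requirement is that of [18]. The second is stronger, since [18] accepts any point below the tangent plane.

The *basic* version below is GILO with a prescribed phase split. A linear program takes the place of phase interchange and elimination. The *centred* version adds a step of the centre-of-gravity method of Levin [16] and Newman [22], applied to the Lagrangian dual of $P$. For $\alpha\in W\cap T$, write
$$l_\xi(\alpha)=f(\xi)-\alpha^T(x-z).$$

**GILO Algorithm with Line Search**

**Step 0:** [Initialization] Choose a class $\bar\eta$ and set $Y:=\delta_{(\bar\eta,z)}$. In the basic version set $\mathcal S:=\emptyset$. In the centred version compute $f_{\min}=\min f$ using $\mathrm{GI}(0)$, and set
$$\mathcal S:=\{(\bar\eta,(z+e_i)/2):1\le i\le n\},$$
$$\Omega:=\{\alpha\in W\cap T:\ l_\xi(\alpha)\ge f_{\min}-1\text{ for all }\xi\in\mathcal S\}.$$

**Step 1:** [Local optimization] Compute $Y^*=\sum_ky^*_k\delta_{(\eta^*_k,x^*_k)}:=\mathrm{LO}(Y)$ and its plane $p^*$.

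**Step 2:** [Global step] Compute $\xi_0=(\eta_0,x_0):=\mathrm{GI}(p^*)$, and set $G:=(p^*)^Tx_0-f(\xi_0)\ge0$.

**Step 3:** [Optimality test] If $G=0$, stop and return $Y^*$.

**Step 4:** [Phase split] Define
$$Y_t=t\,\delta_{\xi_0}+(1-t)\sum_ky^*_k\,\delta_{(\eta^*_k,\ (x^*_k-tx_0)/(1-t))}.$$
Take the largest $t\in\{1/2,1/4,\dots\}$ for which all compositions lie in $X$ and $F(Y_t)\le F(Y^*)-tG/2$.

**Step 5:** [Centring; centred version only] Let $\alpha$ be the centroid of $\Omega$, and compute $\xi:=\mathrm{GI}(\alpha)$. Add $\xi$ to $\mathcal S$, and set
$$\Omega:=\{\alpha'\in\Omega:l_\xi(\alpha')\ge l_\xi(\alpha)\}.$$

**Step 6:** [Elimination] Minimize $F$ over the states supported on $\mathcal S$ and the phases of $Y_t$. Let $Y$ be a basic optimal solution of this linear program. Go to Step 1.

Each call to LO involves at most $m$ phases. Each call to GI is a search in $n-1$ dimensions for each class. An iteration uses one LO call and at most two GI calls.

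The next lemma uses standard arguments. Its first bound is of Frank-Wolfe type [12]. For the recovery of a primal solution from cutting planes, compare [21].

**Lemma 7** *Let $Q\in\mathcal Q_\sigma$, and let $g_i=F(Y^*)-F^+$ at iteration $i$. Both versions are well defined, and they stop at iteration $i$ if and only if $g_i=0$. Both satisfy*
$$g_i\le\frac{16L}{\theta i}.$$
*The centred version also satisfies $g_{i+1}\le5L\,e^{-i/(3m)}$.*

**Proof:** Integrating $f(\xi)-(p^*)^Tx\ge-G$ against $Y^+$ gives $g_i\le G$. Conversely, if $g_i=0$, then $p^*=p^+$ by Lemma 1, so $G=0$. This proves the assertion about stopping.

Suppose that $G>0$. The measure $Y_t$ satisfies the balance equations. For $t\le\theta/2$, each moved composition lies in $X_{\theta/2}$ and has moved by at most $\sqrt2\,t/(1-t)$. Since $Y^*$ is a KT point,
$$F(Y_t)-F(Y^*)\le-tG+2Lt^2 .$$
Thus every $t\le\min\{\theta/2,G/(4L)\}$ passes the test in Step 4. As $g_i\le\min\{G,L\}$, the accepted step satisfies $t\ge\theta g_i/(8L)$. Steps 6 and 1 do not increase the value, so
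$$g_{i+1}\le g_i-\frac{\theta g_i^2}{16L}.$$
While the errors are positive, this gives $1/g_{i+1}\ge1/g_i+\theta/(16L)$. The first bound follows from $g_1\le L$.

For the centred version, let $\Omega_0$ be the initial set $\Omega$. It contains a neighbourhood of $0$ in the $(m-1)$-dimensional space $W\cap T$. Its points satisfy
$$\alpha^T(e_l-z)\le2(L+1)\le4L,\qquad1\le l\le n. \tag{20}$$
Since $\sum_lz_l\alpha^T(e_l-z)=0$ and $z>0$, the set $\Omega_0$ is bounded.

At each centring step, $l_\xi(\alpha)\le F^+$. This holds because $\xi$ minimizes a function whose integral against $Y^+$ is $F^+$. If $l_\xi$ is constant on $W\cap T$, then $\delta_\xi$ is an optimal state and the next iteration stops. Otherwise we use Grünbaum's theorem [13]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $i$ such steps,
$$\operatorname{vol}\Omega\le(1-1/e)^i\operatorname{vol}\Omega_0 .$$

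At that stage put $\omega(\alpha)=\min_{\xi\in\mathcal S}l_\xi(\alpha)$. The initial phases in $\mathcal S$, taken in amounts $z_l$, form a state. By linear programming duality, the best state on $\mathcal S$ has value $\max\omega=\omega(\hat\alpha)$ for some $\hat\alpha\in W\cap T$. We have
$$f_{\min}\le\omega(\hat\alpha)\le f_{\min}+L,$$
so $\hat\alpha\in\Omega_0$. By (20), $\omega\ge f_{\min}-4L$ on $\Omega_0$.

Let $(1-1/e)^{i/(m-1)}<s\le1$. The set $\hat\alpha+s(\Omega_0-\hat\alpha)$ has larger volume than $\Omega$, so one of its points $\alpha'$ was removed by a cut. That cut shows $\omega(\alpha')<F^+$. Concavity gives $\omega(\alpha')\ge\omega(\hat\alpha)-5Ls$. Hence
$$g_{i+1}\le\omega(\hat\alpha)-F^+\le5L(1-1/e)^{i/(m-1)}\le5Le^{-i/(3m)} .\qquad\square$$

**Theorem 2 (Convergence)** *Fix a model and a feed satisfying (A1) and (A2). The following statements hold for all procedures LO and GI meeting the specifications above.*

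*(i) For every $Q\in E$, each version either stops at a global minimum or produces values tending to $F^+$. It stops whenever $\gamma>0$, and in particular whenever there are finitely many KT values.*

*(ii) For almost every $Q\in E$, both versions stop at the unique global minimum after finitely many iterations.*

*(iii) Suppose that (A3) also holds, and let $Q$ be uniform on $\mathcal Q_\sigma$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, the number of iterations to exact termination is at most*
$$(\Gamma/\zeta)^{O(K^+)}\ \text{ for the basic version},\qquad O\big(mK^+\log(\Gamma/\zeta)\big)\ \text{ for the centred version}.$$
*For the centred version, the number of iterations is bounded by a random variable that does not depend on the choice of LO and GI and has expectation*
$$O(m^2\log\Gamma).$$

**Proof:** If iteration $i$ does not stop, then $g_i\ge\gamma$. When $\gamma>0$, Lemma 7 therefore bounds the number of iterations by
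$$1+\frac{16L}{\theta\gamma}\qquad\text{and}\qquad2+3m\ln\max\{1,5L/\gamma\} \tag{21}$$
for the basic and centred versions respectively. Any fixed $Q$ can be absorbed into $f^0$, so Lemma 7 and (21) prove (i). Part (ii) follows from Theorem 1(i).

Substituting Theorem 1(ii) into (21) gives the two probability bounds in (iii). For the expectation, let $J$ be the least positive integer for which the event of Theorem 1(ii) with $\zeta=2^{-J}$ occurs. Then $\Pr(J>i)\le2^{-i}$, so $J$ has expectation at most $2$. The centred version takes $O(m^2(\log\Gamma+J))$ iterations, and the result follows. □

## 5. Implementation and Examples

### 5.1. Activity-coefficient models

The Margules, Wilson, NRTL and UNIQUAC models consist of the ideal mixing term and a function that is smooth on the closed simplex. For such models, $\Gamma$ can be estimated directly. Put $z_{\min}=\min_iz_i$.

**Corollary 1** *Suppose that $f_\eta(x)=\sum_ix_i\ln x_i+h_\eta(x)$, where $h_\eta$ includes the perturbation. Suppose also that, for all $\eta$ and all $Q\in\mathcal Q_\sigma$, the function $h_\eta$ and its first three derivatives are bounded in norm by $B\ge1$ on $\bar X$. For $Q$ uniform on $\mathcal Q_\sigma$, the expected number of iterations of the centred version is*
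$$O\Big(n^2\Big(B+\log\frac{|\tau|}{\sigma z_{\min}}\Big)\Big)\quad\text{for the PEP},$$
$$O\Big(m^2\Big(\frac{B+\log n}{z_{\min}}+\log\frac{|\tau|}{\sigma}\Big)\Big)\quad\text{for the CEP}.$$

**Proof:** The value at $e_i$ of the plane tangent to $f_\eta$ at $x$ is
$$\ln x_i+h_\eta(x)+\nabla h_\eta(x)^T(e_i-x).$$
This gives (A2), while (A1) and (A3) are clear. It also shows that every composition $x$ in a KT point with plane $p$ satisfies $|\ln x_i-p_i|\le3B$.

In the PEP, for each $i$, some phase has $x_i\ge z_i$. We may therefore take $\theta=z_{\min}e^{-6B}$. In the CEP, every phase and every $i$ satisfy
$$-\ln n-B\le p^Tz\le z_{\min}\ln x_i+3B .$$
We may therefore take $\ln(1/\theta)=(4B+\ln n)/z_{\min}$.

In both cases $n\le1/\theta$, and we may take $L=O(B+\theta^{-2})$. Now apply Theorem 2(iii). □

The algorithm needs none of $\theta$, $L$, $\sigma$ or $\gamma$ as input. The bounds count LO and GI calls. They do not include the work inside those procedures or the computation of centroids. We have not tried to make the absolute constants small, and we report no numerical experiments.

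### 5.2. An example of non-termination

The exceptional set in Theorem 2(ii) cannot be removed. Nor can the quadratic perturbation be replaced by changes to the feed and the linear terms.

**Theorem 3** *There is a binary one-class PEP satisfying (A1)–(A3), with $f$ infinitely differentiable on $X$, and an open interval of feeds with the following property. For every feed in this interval, and after adding any affine function to $f$, we have $\gamma=0$. Moreover, there are admissible procedures LO and GI for which neither version stops.*

**Proof:** Identify a composition with its first coordinate, and put $u=1/3$ and $v=2/3$. Choose a function $f\ge0$, smooth on $(0,1)$ and vanishing only at $u$ and $v$, such that
$$
\begin{aligned}
f(x)&=1+x\ln x+(1-x)\ln(1-x)&&\text{near }0\text{ and }1,\\
f(x)&=(x-v)^2&&\text{near }v,\\
f(u+s)&=e^{-1/s^2}(2+\sin s^{-3})&&\text{for small }s\ne0 .
\end{aligned}
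$$
Take any feed $z\in(u,v)$ with $f'(z)<0$. Such feeds include an interval immediately to the left of $v$. Then $F^+=0$, and every global minimum contains the phase $u$.

For $x$ near $u$, the tangent at $x$ also touches the graph at $v+f'(x)/2$ exactly when
$$f(x)+f'(x)(v-x)+f'(x)^2/4=0. \tag{22}$$
At points $x=u+s$ with $\cos s^{-3}=\pm1$, we have $f'(x)\sim\mp3s^{-4}e^{-1/s^2}$ as $s\downarrow0$. The middle term of (22) then dominates the other two. Hence (22) has solutions $x_i\downarrow u$. They give two-phase KT points $Y_i$ whose values are positive and tend to zero, so $\gamma=0$. By (22), the tangent lines of these KT points have negative slope.

Let LO leave the initial single-phase state unchanged. Given a two-phase state of positive value, let it return some $Y_i$ of smaller value. Let GI return $v$ when the slope is zero. It then never returns $u$, because $f'(u)=0$. For a negative slope, it returns a point to the left of $u$.

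Every KT point used has negative slope and has all its phases to the right of $u$. Step 4 therefore adds a phase to the left of $u$ and moves the old phases further to the right. The initial set $\mathcal S$ does not contain $u$ either. By induction, no state produced contains $u$, so all values are positive and the algorithm never stops.

Adding an affine function shifts all slopes by the same constant and leaves the argument unchanged. □

## 6. Conclusions

For steep $C^2$ models, GILO with a line search and exact steps terminates at the global minimum for almost every quadratic perturbation, with no assumption on the number of KT values. With locally Lipschitz Hessians, a uniform random perturbation and one added cutting-plane test per iteration, the expected number of iterations is $O(m^2\log\Gamma)$. The results cover reactions and multiple phase classes, and the local and global subproblems have the same dimensions as in [18].

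Two questions remain open. The first is whether the exponent $cK^+$ in Theorem 1 can be replaced by a constant. This would give a polynomial bound with high probability for the basic version with any number of phases, and an expected bound of $O(m\log\Gamma)$ for the centred version. The second is whether the analysis extends to phase classes from which some substances are excluded.

## References

1. L. E. Baker, A. C. Pierce, and K. D. Luks. Gibbs energy analysis of phase equilibria. *Society of Petroleum Engineers Journal*, 22:731–742, 1982.
2. T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.
3. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.
4. J. Bolte, A. Daniilidis, and A. S. Lewis. Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117, 2009.
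5. D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
6. R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568), 1996.
7. Q. Denoyelle, V. Duval, G. Peyré, and E. Soubies. The sliding Frank-Wolfe algorithm and its application to super-resolution microscopy. arXiv:1811.06416, 2018.
8. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694, 2015.
9. D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. arXiv:1005.1082, 2010.
10. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
11. A. Flinth, F. de Gournay, and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. arXiv:1906.09919, 2019.
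12. M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.
13. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.
14. Y. Jiang, W. R. Smith, and G. R. Chapman. Global optimality conditions and their geometric interpretation for the chemical and phase equilibrium problem. *SIAM Journal on Optimization*, 5:813–834, 1995.
15. K. Khanin and K. Zhang. Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton-Jacobi equations. arXiv:1201.3381, 2012.
16. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.
17. P. Liu, K. Zhang, S. Sun, X. Yan, and J. Yao. A finite-support convex Massieu approximation for global phase equilibrium. arXiv:2611.35026, 2026.
18. K. McKinnon and M. Mongeau. A generic global optimization algorithm for the chemical and phase equilibrium problem. Report MS 96-011, University of Edinburgh, 1996; *Journal of Global Optimization*, 12:325–351, 1998.
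19. M. L. Michelsen. The isothermal flash problem, Parts I and II. *Fluid Phase Equilibria*, 9:1–19 and 21–40, 1982.
20. A. Mitsos and P. I. Barton. A dual extremum principle in thermodynamics. *AIChE Journal*, 53:2131–2147, 2007.
21. A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.
22. D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12:395–398, 1965.
23. F. E. Pereira, G. Jackson, A. Galindo, and C. S. Adjiman. The HELD algorithm for multicomponent, multiphase equilibrium calculations with generic equations of state. *Computers & Chemical Engineering*, 36:99–118, 2012.
24. O. Savin. Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations*, 32:557–578, 2007.
25. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.
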